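# Sharp Rank Thresholds for Frequency-Domain Adaptation without Gaussian or Independent Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Frequency-domain adapters are an alternative to low-rank adaptation (LoRA) for fine-tuning large models. Du et al. (2025) rank LoRA and three Fourier adapters by expected reconstruction error, for $K\times K$ updates with independent Gaussian entries and ranks $r<K/3$. We replace Gaussianity and independence by a symmetry that training preserves: invariance under sign changes or permutations of rows and columns. For every such update $W$ and every budget, we determine the norm retained by the best Fourier or cosine components up to an error $O(\|W\|_{op})$. This error term is dimension-free and cannot be improved. For large updates with a Marchenko–Pastur spectrum and controlled operator norm, we deduce that the ranking holds from $r=1$ up to a sharp threshold $r\approx0.4127K$, both in expectation and with high probability. We also find the threshold for every aspect ratio. Finally, for square updates of this kind, cosine adaptation beats LoRA at every rank up to $(1-\epsilon)K$.

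## 1 Introduction

Pre-trained Transformers are adapted to new tasks by fine-tuning, and storing a full update for each task is expensive. Parameter-efficient methods therefore restrict the update to a small family of matrices. LoRA (Hu et al., 2022) uses matrices of rank $r$. FourierFT (Gao et al., 2024) uses a few randomly placed Fourier coefficients. LoCA (Du et al., 2025) uses cosine coefficients and also learns their positions.

The main theorem of Du et al. (2025) compares these choices at an equal budget. It states that, for a $K\times K$ standard Gaussian matrix and $r<K/3$, random frequencies are worse than low rank, the best frequencies are better, and selecting real and imaginary parts separately is better still. Their argument proves the first inequality for $r=1$ and large $K$, and checks the remaining cases numerically. Dependence between entries is studied by simulation. It is thus left open which properties of an update produce the ranking, and where the ranking ends.

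We answer both questions. We first observe that a weight update inherits the sign and permutation symmetries of the network. We then show that these symmetries fix the expressivity of the frequency-domain methods up to a term of the size of the largest singular value. The comparison with LoRA therefore depends only on the singular values. For a Marchenko–Pastur spectrum we prove the whole ranking, extend it to rectangular matrices, and locate the budget at which it fails. The expressivity formula holds at every matrix size. The ranking is proved for sufficiently large matrices, and we show that it can fail for small ones.

## 2 Preliminary Analysis of Symmetry in Fine-Tuning

Throughout, $p\ge q\ge2$ and $n=pq$. Let each of $\mathbb G_1\subset\mathbb R^{p\times p}$ and $\mathbb G_2\subset\mathbb R^{q\times q}$ be either the group of diagonal sign matrices or the group of permutation matrices. We call a random matrix $W\in\mathbb R^{p\times q}$ **invariant** if, for one of these four choices, $PWQ$ has the same law as $W$ for all $P\in\mathbb G_1$ and $Q\in\mathbb G_2$.

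Every matrix with i.i.d. entries is invariant. So is any fixed matrix whose rows and columns are multiplied by independent random signs, although it contains only $p+q$ random bits. Invariance also arises from training.

**Proposition 1.** *Let $\mathbb G$ be a group of signed permutations of the parameters of a network. Suppose that it acts on one weight matrix by $W\mapsto PWQ$, and that every pair in $\mathbb G_1\times\mathbb G_2$ occurs. Assume:*

*(A1) The per-example losses are differentiable and $\mathbb G$-invariant. The initialization is independent of the mini-batches and has a $\mathbb G$-invariant law.*

*(A2) Pre-training and fine-tuning use SGD or AdamW, with hyperparameters constant on each orbit of coordinates.*

*Then the fine-tuning update $\Delta W$ of that matrix is invariant.*

Appendix A exhibits such groups in Transformers. The randomness in Proposition 1 includes the pre-training seed. For one fixed checkpoint, invariance can instead be imposed by attaching frozen random signs to the rows and columns of the adapter.

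Some of our results also use the spectrum. For a sequence of matrices with $q\to\infty$ and $q/p\to y\in(0,1]$, consider the following conditions.

**(B1)** $\mathbb E\|W\|_F^2=pq$, and the empirical spectral distribution of $W^TW/p$ converges weakly in probability to the Marchenko–Pastur (MP) law with ratio $y$.

**(B2)** $\mathbb E\|W\|_{op}^2\le\kappa p$ for a constant $\kappa$.

An MP spectrum is what Du et al. (2025) report for fine-tuned LLaMA weights. Both conditions hold for i.i.d. entries from any fixed law with mean zero, variance one and finite fourth moment (Appendix A).

## 3 Comparison of Frequency-Domain and Low-Rank Adaptation

The reconstruction error is $L(W,\hat W)=\|W-\hat W\|_F^2$. We use the unitary two-dimensional Fourier transform. A *location* is a frequency together with its conjugate, and its *energy* is the squared norm of the corresponding component of $W$. The real and imaginary parts at the locations, suitably normalized, form $n$ orthonormal real coordinates. The four approximations of Du et al. (2025) are:

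- $\hat W_R$, the best approximation of rank $r$;
- $\hat W_F^{(1)}$, which keeps a uniformly random set of $N_1$ locations;
- $\hat W_F^{(2)}$, which keeps the $N_2$ locations of largest energy;
- $\hat W_F^{(3)}$, which keeps the $N_3$ real coordinates of largest modulus.

In each case $L(W,\hat W)=\|W\|_F^2-\|\hat W\|_F^2$, so it suffices to study the retained norm. Let $\varphi$ and $\bar\Phi$ be the standard normal density and tail function. For $0<\delta\le1$ define
$$
h(\delta)=\delta(1-\log\delta),\qquad g(\delta)=\delta+2t\varphi(t)\quad\text{where }\ 2\bar\Phi(t)=\delta .
$$

**Theorem 1.** *There is an absolute constant $C$ such that, for every invariant $W$ with $\mathbb E\|W\|_F^2<\infty$ and all $1\le N_2\le n/2$ and $1\le N_3\le n$,*
$$
\mathbb E\Big(\|\hat W_F^{(2)}\|_F-\sqrt{h(2N_2/n)}\,\|W\|_F\Big)^2\le C\,\mathbb E\|W\|_{op}^2,
$$
$$
\mathbb E\Big(\|\hat W_F^{(3)}\|_F-\sqrt{g(N_3/n)}\,\|W\|_F\Big)^2\le C\,\mathbb E\|W\|_{op}^2 .
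$$

Theorem 1 makes no spectral assumption, and its error term is optimal (Appendix F). It gives a criterion for arbitrary singular values $\sigma_1\ge\sigma_2\ge\cdots$. Put
$$
e_r=\frac{\mathbb E\sum_{i\le r}\sigma_i^2}{\mathbb E\|W\|_F^2}.
$$
Then $\hat W_F^{(3)}$ has smaller expected error than $\hat W_R$ if $\sqrt{g(N_3/n)}-\sqrt{e_r}>\sqrt{Ce_1}$. It has larger expected error if this difference is below $-\sqrt{Ce_1}$.

We now match the budgets. Rank $r$ costs $N_0=(p+q)r$ numbers, and we set
$$
\beta=N_0/n,\qquad N_1=N_3=\lfloor N_0/2\rfloor,\qquad N_2=\lfloor N_0/3\rfloor .
$$
A selected location costs one index and two coefficients, which gives the value of $N_2$ used in the appendix of Du et al. (2025). Their main text prints $2N_0/3$. This must be read as a count of real coefficients, because $N_2\ge N_3$ locations always retain at least as much as $N_3$ coordinates.

To describe the low-rank method, put $\omega=2\sqrt y/(1+y)$. Define $m_y:[0,1+y]\to[0,1]$ parametrically, for $0\le\phi\le\pi$, by
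$$
\beta=\frac2\pi\int_0^\phi\frac{\sin^2\theta}{1+\omega\cos\theta}\,d\theta,\qquad m_y(\beta)=\frac{\phi-\sin\phi\cos\phi}{\pi}. \tag{1}
$$
Appendix D shows that $m_y(\beta)=\beta$ has a unique root $\beta_R(y)$ in $(0,1]$, and that $g(\beta/2)=h(2\beta/3)$ has a unique root $\beta_F\approx0.84$ in $(0,1]$. Let
$$
\beta_*(y)=\min\{\beta_R(y),\beta_F\}.
$$

**Theorem 2.** *Consider a sequence of invariant matrices satisfying (B1) and (B2), and fix $\epsilon>0$.*

*(a) For all large $q$ and every $r\ge1$ with $\beta\le\beta_*(y)-\epsilon$,*
$$
\mathbb EL(W,\hat W_F^{(1)})>\mathbb EL(W,\hat W_R)>\mathbb EL(W,\hat W_F^{(2)})>\mathbb EL(W,\hat W_F^{(3)}). \tag{2}
$$

*(b) Along any sequence of such ranks, the errors themselves are in this order with probability tending to one.*

*(c) For all large $q$, (2) fails for every $r$ with $\beta_*(y)+\epsilon\le\beta\le1$.*

*Without (B2), these statements remain true for ranks with $\beta\ge\epsilon$.*

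*The threshold satisfies $\beta_*(y)>0.8$ for every $y$. For $p=q=K$ it corresponds to*
$$
\frac rK=\frac{\phi_*-\sin\phi_*}{\pi}\approx0.4127,
$$
*where $\phi_*$ is the root in $(0,\pi)$ of $\phi=\sin\phi\,(2-\cos\phi)$.*

The earlier range $r<K/3$ is $\beta<2/3$, so Theorem 2 extends it even for Gaussian matrices. The proof also measures the gaps. When $\beta\to0$, the expected fractions of energy retained are as follows.

| $\hat W_F^{(1)}$ | $\hat W_R$ | $\hat W_F^{(2)}$ | $\hat W_F^{(3)}$ |
|---|---|---|---|
| $\sim\beta$ | $\le\kappa\beta$ | $\sim\frac23\beta\log\frac1\beta$ | $\sim\beta\log\frac1\beta$ |

## 4 Expressivity of Cosine Adaptation

Let $\hat W_D$ keep the $N_D$ coefficients of largest modulus in the orthonormal discrete cosine transform of $W$. For Gaussian matrices, Du et al. (2025, Theorem 2) show that it has the same expected error as $\hat W_F^{(3)}$ when $N_D=N_3$. This equivalence persists for all invariant updates, up to the error of Theorem 1. Moreover, the advantage over LoRA continues far beyond the threshold of Theorem 2.

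**Theorem 3.** *(a) For every invariant $W$ with $\mathbb E\|W\|_F^2<\infty$ and every $1\le N_D\le n$,*
$$
\mathbb E\Big(\|\hat W_D\|_F-\sqrt{g(N_D/n)}\,\|W\|_F\Big)^2\le C\,\mathbb E\|W\|_{op}^2 .
$$

*(b) Assume also (B1), (B2) and $p=q=K$, and fix $\epsilon>0$. With $N_D=Kr$, for all large $K$,*
$$
\mathbb EL(W,\hat W_R)>\mathbb EL(W,\hat W_D)\qquad\text{for every }1\le r\le(1-\epsilon)K .
$$

*(c) If in addition $r\to\infty$ and $r/K\to0$, the same inequality eventually holds with only*
$$
N_D=\left\lceil\frac{(1+\epsilon)\kappa Kr}{2\log(K/r)}\right\rceil .
$$

## 5 Related Work

The closest work is Du et al. (2025), from which we take the approximations, the budgets and the ranking (2). Later analyses of spectral methods address other questions. Zheng et al. (2026) consider low-rank approximation in the Fourier domain for stationary weight fields, and Singh (2026) measures the cosine spectra of trained LoRA updates.

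Gaussian limits for the empirical distribution of Fourier coefficients go back to Freedman and Lane (1980); see also Bercu and Bryc (2007). Random signs were combined with fast transforms by Ailon and Chazelle (2009), and are applied on both sides of a weight matrix by Tseng et al. (2024). Ben-Basat et al. (2026) and Zilca and Mendelson (2026) give Kolmogorov and 1-Wasserstein bounds for a coordinate of a vector after two randomized Hadamard transforms. Our problem requires the energy in the extreme tail of a single realization, down to a $1/K$ fraction of its coordinates.

Several of our tools are known. Proposition 1 uses the standard equivariance argument for learning algorithms (see Li et al., 2021). Lemma 1 is a convex Poincaré inequality in the manner of Ledoux (1996). Lemma 2 is a variant of the bounds of Bonis (2020) and Fang and Koike (2023, Theorem 2.1), proved by their method. Lemma 4 compares a sum of order statistics with its threshold relaxation. Gao, Ji and Liu (2026) make this comparison for independent coordinates, and Latała and Strzelecka (2020) give related bounds up to constant factors under concentration. Our version allows dependence and has leading constant one. Its use of the distance to a convex set follows Talagrand (1995).

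## 6 Conclusion

Row and column symmetry is enough to determine how much of an update a frequency-domain adapter can retain. This extends the comparison with LoRA to dependent, non-Gaussian and rectangular updates, and gives its exact asymptotic range. We have not computed the constant $C$ or the size from which Theorem 2 applies. The results concern best approximations, and do not say whether training finds them.

## References

- N. Ailon and B. Chazelle. The fast Johnson–Lindenstrauss transform and approximate nearest neighbors. *SIAM J. Comput.*, 2009.
- L. Ambrosio, N. Gigli and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2008.
- Z. Bai and J. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*. Springer, 2010.
- R. Ben-Basat, W. Kuszmaul, M. Mitzenmacher, A. Portnoy and S. Vargaftik. Quantizing with randomized Hadamard transforms: efficient heuristic now proven. arXiv:2605.06014, 2026.
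- B. Bercu and W. Bryc. Asymptotic results for empirical measures of weighted sums of independent random variables. *Electron. Commun. Probab.*, 2007.
- T. Bonis. Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. *Probab. Theory Related Fields*, 2020.
- P. Diaconis and M. Shahshahani. Generating a random permutation with random transpositions. *Z. Wahrsch. Verw. Gebiete*, 1981.
- Z. Du et al. LoCA: location-aware cosine adaptation for parameter-efficient fine-tuning. *ICLR*, 2025. arXiv:2502.06820.
- I. Dumitriu and A. Edelman. Matrix models for beta ensembles. *J. Math. Phys.*, 2002.
- X. Fang and Y. Koike. From $p$-Wasserstein bounds to moderate deviations. *Electron. J. Probab.*, 2023.
- D. Freedman and D. Lane. The empirical distribution of Fourier coefficients. *Ann. Statist.*, 1980.
- M. Gao, Z. Ji and C. Liu. A correlation-gap bound for nonlinear Gaussian PCA. arXiv:2607.15035, 2026.
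- Z. Gao et al. Parameter-efficient fine-tuning with discrete Fourier transform. *ICML*, 2024.
- E. Hu et al. LoRA: low-rank adaptation of large language models. *ICLR*, 2022.
- R. Latała. Some estimates of norms of random matrices. *Proc. Amer. Math. Soc.*, 2005.
- R. Latała and M. Strzelecka. Two-sided estimates for order statistics of log-concave random vectors. *Geometric Aspects of Functional Analysis*, 2020.
- M. Ledoux. On Talagrand's deviation inequalities for product measures. *ESAIM Probab. Statist.*, 1996.
- Z. Li, Y. Zhang and S. Arora. Why are convolutional nets more sample-efficient than fully-connected nets? *ICLR*, 2021.
- R. Singh. SpectralLoRA: is low-frequency structure sufficient for LoRA adaptation? arXiv:2604.10649, 2026.
- M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*, 1995.
- A. Tseng et al. QuIP#: even better LLM quantization with Hadamard incoherence and lattice codebooks. *ICML*, 2024.
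- P. Zheng et al. LLaVA-FA: learning Fourier approximation for compressing large multimodal models. arXiv:2602.00135, 2026.
- T. Zilca and G. Mendelson. Approximating uniform random rotations by two-stage structured Hadamard rotations in high dimensions. arXiv:2604.23418, 2026.

## A Justification of the Assumptions

**Symmetries.** Permuting the hidden units of a feed-forward block leaves a Transformer's output unchanged. So does permuting the residual coordinates consistently in all layers, embeddings and normalizations. These operations permute the rows and columns of a feed-forward matrix separately.

In a network with RMS normalization, one may also change the sign of any residual coordinate throughout. One may further change the sign of a row of the value matrix together with the matching column of the output projection. This gives all row and column sign changes of the value matrix.

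The usual initializations, with i.i.d. symmetric entries in each matrix and constant normalization gains, respect both groups.

**Independent entries.** Let the entries be i.i.d. with mean zero and variance one. Then (B1) is the MP theorem (Bai and Silverstein, 2010, Theorem 3.6). If the fourth moment $\mu_4$ is finite, Latała (2005) gives
$$
\mathbb E\|W\|_{op}\le C\big(\sqrt p+\sqrt q+(pq\mu_4)^{1/4}\big).
$$
With $u,v$ the leading singular vectors, the Efron–Stein inequality gives
$$
\operatorname{Var}\|W\|_{op}\le\mathbb E\sum_{i,j}u_i^2v_j^2(W_{ij}^2+1)\le1+\mathbb E\max_{i,j}W_{ij}^2\le1+\sqrt{pq\mu_4}.
$$
These two bounds imply (B2).

## B Derivation of Proposition 1

Fix $T\in\mathbb G$ and the mini-batches. Since $T$ is orthogonal and $\ell(T\theta)=\ell(\theta)$, we have $\nabla\ell(T\theta)=T\nabla\ell(\theta)$. First-moment estimates therefore transform by $T$, and second-moment estimates by its underlying permutation. By (A2) and induction, the run started at $T\theta$ is the image under $T$ of the run started at $\theta$. By (A1) the two runs have the same law. Subtracting the pre-trained matrix from the fine-tuned one shows that $P\,\Delta W\,Q$ has the law of $\Delta W$. ∎

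## C Proof of Theorem 1

We prove Theorem 3(a) at the same time. The plan is to show that a coefficient at a random frequency is nearly Gaussian, and then to pass from this averaged statement to a single realization.

The letter $C$ denotes absolute constants. We write $\|\xi\|_s=(\mathbb E|\xi|^s)^{1/s}$, using the Frobenius norm for matrices, and $\mathcal W_2$ for the 2-Wasserstein distance.

By invariance, conditioning and scaling, it suffices to treat $W=PMQ$. Here $M$ is fixed with $\|M\|_F=1$, and $P,Q$ are independent and uniform on their groups. Put $\nu=\|M\|_{op}$. Every row and column of $M$ has norm at most $\nu$, and
$$
\frac1p\le\frac1q\le\nu^2\le1,\qquad\sum_i|M_{i\cdot}|^4\le\nu^2,\qquad\sum_j|M_{\cdot j}|^4\le\nu^2. \tag{3}
$$

Let $a^{(0)}=\mathbf 1\in\mathbb R^p$. For $1\le k<p$ and $0\le i<p$ let
$$
a^{(k)}_i=e^{-2\pi\sqrt{-1}\,ki/p}\quad\text{(Fourier case)},\qquad a^{(k)}_i=\sqrt2\cos\frac{\pi(2i+1)k}{2p}\quad\text{(cosine case)}.
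$$
In each case these vectors are orthogonal, have squared norm $p$, and have entries of modulus at most $\sqrt2$. Define $b^{(l)}\in\mathbb C^q$ in the same way, and put
$$
Z_{kl}=(a^{(k)})^TWb^{(l)}.
$$
Give the set $\Omega$ of pairs $(k,l)$ the uniform probability measure. Then $W\mapsto Z$ is an isometry into $L^2(\Omega)$. Also
$$
\frac1n\sum_{k=0\text{ or }l=0}|Z_{kl}|^2\le\frac{|\mathbf 1^TW|^2}{p}+\frac{|W\mathbf 1|^2}{q}\le2\nu^2. \tag{4}
$$

If $a=a^{(k)}$ with $k$ uniform on $\{1,\dots,p-1\}$, then for fixed $u\in\mathbb C^p$,
$$
\Big\|\sum_i(|a_i|^2-1)u_i\Big\|_2\le2|u|,\qquad\text{and in the Fourier case}\quad\Big\|\sum_ia_i^2u_i\Big\|_2\le2|u|. \tag{5}
$$
Indeed, by the double-angle formulas, the vector paired with $u$ is zero or a multiple of modulus at most one of some $a^{(k')}$. Each $k'$ arises from at most two values of $k$. Parseval's identity then bounds the mean square by $2p|u|^2/(p-1)$.

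### C.1 Variance bounds

**Lemma 1.** *Let $A$ be a real matrix with $p$ rows, each of norm at most $\varrho$. For every convex $F$, with any choice of subgradient,*
$$
\operatorname{Var}F(PA)\le4\varrho^2\,\mathbb E\|\nabla F(PA)\|_F^2 .
$$

*Proof.* Let $I,J$ be independent uniform row indices. Obtain $P'$ from $P$ by negating row $I$ in the sign case, and by swapping rows $I$ and $J$ in the permutation case. Both reversible chains have spectral gap $2/p$; for permutations this is due to Diaconis and Shahshahani (1981). Hence
$$
\operatorname{Var}F(PA)\le\frac p2\,\mathbb E\big(F(PA)-F(P'A)\big)_+^2 .
$$
Let $S_i$ be the rows of $\nabla F(PA)$. By convexity, the positive part is at most $2\varrho|S_I|$ for signs and $2\varrho|S_I-S_J|$ for permutations. Averaging over $I,J$, with $\sum_{i,j}|S_i-S_j|^2\le2p\sum_i|S_i|^2$, proves the claim. ∎

Applying the lemma to $P$ and $Q$ separately, and using tensorization of variance, gives
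$$
\operatorname{Var}F(W)\le8\nu^2\qquad\text{for every convex 1-Lipschitz }F. \tag{6}
$$

Next fix $b=b^{(l)}$ with $l\ne0$. Since $\sum_jb_j=0$,
$$
\mathbb E(Qb)(Qb)^*=\operatorname{diag}(|b_j|^2)\quad\text{or}\quad\frac q{q-1}\Big(I-\frac1q\mathbf 1\mathbf 1^T\Big), \tag{7}
$$
for signs and permutations respectively. So for $u\in\mathbb C^q$, the variable $\xi=|u^TQb|$ satisfies $\mathbb E\xi^2\le2|u|^2$. Regard $b$ as a real $q\times2$ matrix. Lemma 1 gives
$$
\mathbb E\xi^{2j}\le(\mathbb E\xi^j)^2+8j^2|u|^2\,\mathbb E\xi^{2j-2}.
$$
Taking $j=2,3,4$ in turn, and arguing likewise for $P$, we obtain
$$
\|u^TQb^{(l)}\|_8\le C|u|,\qquad\|(a^{(k)})^TPu'\|_8\le C|u'|\qquad(k,l\ne0) \tag{8}
$$
for all fixed $u\in\mathbb C^q$ and $u'\in\mathbb C^p$.

### C.2 The law of a random coefficient

**Lemma 2.** *Let $(Y,Y')$ be an exchangeable pair of bounded vectors in $\mathbb R^d$, $d\le2$, and put $D=Y'-Y$. Suppose that $Y$ is $\mathcal G$-measurable and $\mathbb E[D\mid\mathcal G]=-\lambda Y$ with $\lambda>0$. Define*
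$$
V=\frac{\mathbb E[DD^T\mid\mathcal G]}{2\lambda},\qquad\alpha=\|V-I\|_2,\qquad\gamma^2=\frac{\big\|\mathbb E[|D|^4\mid\mathcal G]\big\|_2}{\lambda}.
$$
*Then $\mathcal W_2(Y,G)\le\alpha+C\gamma(1+\|Y\|_2)$, where $G$ is standard normal in $\mathbb R^d$.*

*Proof.* Take $G$ independent of everything else. We first show that for every $\eta>0$,
$$
\big\|\mathbb E[G-\eta Y\mid Y+\eta G]\big\|_2\le\alpha+C\gamma^2/\eta^2. \tag{9}
$$

Let $\zeta:\mathbb R^d\to\mathbb R^d$ be bounded and measurable with $\|\zeta(Y+\eta G)\|_2\le1$. Put
$$
f(x)=\mathbb E\zeta(x+\eta G),\qquad w(x)=\|\zeta(x+\eta G)\|_2,
$$
so that $\|w(Y)\|_2\le1$. Differentiate the identity
$$
f(x+v)=\mathbb E\Big[\zeta(x+\eta G)\,e^{\langle v,G\rangle/\eta-|v|^2/(2\eta^2)}\Big].
$$
This gives $\nabla f(x)=\eta^{-1}\mathbb E[\zeta(x+\eta G)G^T]$. By the Cauchy–Schwarz and Bessel inequalities,
$$
|f|\le w,\qquad\|\nabla f\|_F\le w/\eta,\qquad|\partial_s^3f(x+sv)|\le Cw(x)|v|^3/\eta^3,
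$$
the last for $|v|\le\eta$ and $0\le s\le1$.

Let $\psi(s)=\langle D,f(Y+sD)\rangle$. Exchanging $Y$ and $Y'$ replaces $\psi(s)$ by $-\psi(1-s)$. Therefore
$$
S=\mathbf 1_{|D|\le\eta}\Big[\psi(0)+\psi(1)-\tfrac12\big(\psi'(1)-\psi'(0)\big)\Big]
$$
changes sign under the exchange, and $\mathbb ES=0$. Moreover,
$$
|S-2\psi(0)-\psi'(0)|\le Cw(Y)|D|^4/\eta^3 .
$$
For $|D|\le\eta$ this is Taylor's formula, in which the terms $\psi''(0)$ cancel. For $|D|>\eta$ it follows from the bounds on $f$ and $\nabla f$.

Take expectations, conditioning first on $\mathcal G$, and divide by $2\lambda$:
$$
\big|\mathbb E[\langle V,\nabla f(Y)\rangle-\langle Y,f(Y)\rangle]\big|\le C\gamma^2/\eta^3 .
$$
Replacing $V$ by $I$ costs at most $\alpha/\eta$. Since
$$
\mathbb E\langle G-\eta Y,\zeta(Y+\eta G)\rangle=\eta\,\mathbb E[\operatorname{div}f(Y)-\langle Y,f(Y)\rangle],
$$
taking the supremum over $\zeta$ proves (9).

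Now let $Y_\theta=Y\cos\theta+G\sin\theta$. The laws of $Y_\theta$ solve the continuity equation with velocity $\mathbb E[\partial_\theta Y_\theta\mid Y_\theta]$. The $\mathcal W_2$-length of such a curve is at most the integral of the $L^2$ norm of its velocity (Ambrosio et al., 2008, Theorem 8.3.1). Apply (9) with $\eta=\tan\theta\ge\theta$ on $[\theta_0,\pi/2]$, and bound $\|Y-Y_{\theta_0}\|_2$ directly. This yields
$$
\mathcal W_2(Y,G)\le\theta_0(\|Y\|_2+\sqrt2)+\int_{\theta_0}^{\pi/2}\cos\theta\,\Big(\alpha+\frac{C\gamma^2}{\theta^2}\Big)d\theta .
$$
Choose $\theta_0=\min\{\gamma,\pi/2\}$, or let $\theta_0\to0$ if $\gamma=0$. ∎

Let $\Gamma$ be a standard real normal variable in the cosine case. In the Fourier case let it be a circular complex normal variable with $\mathbb E|\Gamma|^2=1$.

**Lemma 3.** *If $(k,l)$ is uniform on $\Omega$ and independent of $W$, then $\mathcal W_2(Z_{kl},\Gamma)\le C\nu$. Also $\mathbb E[|Z_{kl}|^4\mid k\ne0,\,l\ne0]\le C$.*

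*Proof.* The event that $k=0$ or $l=0$ has probability at most $2\nu^2$. By (4), coupling independently on this event costs at most $C\nu^2$ in squared distance. We may therefore take $k$ and $l$ uniform on the nonzero indices. Write
$$
a=a^{(k)},\qquad b=b^{(l)},\qquad c=Wb,\qquad Y=a^Tc.
$$
Note that $c$ is independent of $k$.

*Estimates on $c$.* We claim that
$$
\Big\|\sum_i|c_i|^4\Big\|_2\le C\nu^2,\qquad\big\||c|^2-1\big\|_2\le C\nu,\qquad\|a^Tc\|_4+\|\bar a^Tc\|_4\le C. \tag{10}
$$
For the first bound, the triangle inequality and (8) give at most $C\sum_i|M_{i\cdot}|^4$, and (3) applies.

For the second, (7) shows that $\mathbb E[|c|^2\mid l]$ equals
$$
\sum_j|b_j|^2|M_{\cdot j}|^2\qquad\text{or}\qquad\frac q{q-1}\Big(1-\frac{|M\mathbf 1|^2}q\Big).
$$
Both expressions are at most $2$. By (3) and the analogue of (5) for $b$, both are within $2\nu$ of $1$ in $L^2$. Lemma 1, applied to $x\mapsto|Mx|^2$, gives $\operatorname{Var}(|c|^2\mid l)\le64\nu^2$.

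The third bound follows from (8) with $u'=MQb$, because $\mathbb E|c|^4\le C$ and $\bar a$ is again a nonconstant basis vector. This also proves the last assertion of the lemma.

*The exchangeable pair.* Define $Y'$ by replacing $P$ with the matrix $P'$ from Lemma 1. Let $\mathcal G=\sigma(P,Q,k,l)$. Then
$$
D=-2a_Ic_I\quad\text{(signs)},\qquad D=-(a_I-a_J)(c_I-c_J)\quad\text{(permutations)}.
$$
In both cases $\mathbb E[D\mid\mathcal G]=-\lambda Y$ with $\lambda=2/p$, where the permutation case uses $\sum_ia_i=0$. Also
$$
\lambda^{-1}\mathbb E[|D|^4\mid\mathcal G]\le C\sum_i|c_i|^4,
$$
so $\gamma\le C\nu$ by (10).

Put $V_1=\mathbb E[|D|^2\mid\mathcal G]/(2\lambda)$ and $V_2=\mathbb E[D^2\mid\mathcal G]/(2\lambda)$. We show that
$$
\|V_1-1\|_2\le C\nu,\qquad\text{and in the Fourier case}\quad\|V_2\|_2\le C\nu. \tag{11}
$$
For signs, $V_1=\sum_i|a_i|^2|c_i|^2$ and $V_2=\sum_ia_i^2c_i^2$. So (11) follows from (10) and from (5), applied conditionally on $c$.

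For permutations, let $\tilde c=c-p^{-1}(\mathbf 1^Tc)\mathbf 1$. Expanding the double sums gives
$$
V_1=|\tilde c|^2+\frac12\sum_i(|a_i|^2-1)|\tilde c_i|^2+\frac{|a^Tc|^2+|\bar a^Tc|^2}{2p},
$$
$$
V_2=\frac12\sum_ia_i^2\Big(\tilde c_i^2+\frac1p\sum_j\tilde c_j^2\Big)+\frac{(a^Tc)^2}{p}.
$$
Here $|c|^2-|\tilde c|^2=|u^TQb|^2$ with $u=M^T\mathbf 1/\sqrt p$. Since $|u|\le\nu$, this difference has $L^2$ norm at most $C\nu^2$ by (8). Furthermore,
$$
\frac1p\Big|\sum_j\tilde c_j^2\Big|^2\le\sum_j|\tilde c_j|^4\le16\sum_j|c_j|^4 .
$$
Thus (11) again follows from (3), (5) and (10).

In the cosine case, apply Lemma 2 to $Y$, for which $V=V_1$. In the Fourier case, apply it to $\sqrt2Y\in\mathbb R^2$, for which
$$
V=\begin{pmatrix}V_1+\operatorname{Re}V_2&\operatorname{Im}V_2\\ \operatorname{Im}V_2&V_1-\operatorname{Re}V_2\end{pmatrix}.
$$
In both cases $\alpha+\gamma\le C\nu$ and $\|Y\|_2\le C$. ∎

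### C.3 Passing to a single realization

For a real or complex random variable $\xi$ and $0<\delta\le1$, define
$$
\|\xi\|_{(\delta)}^2=\sup_{0\le\vartheta\le1,\ \mathbb E\vartheta\le\delta}\mathbb E\,\vartheta|\xi|^2=\min_{\tau\ge0}\big\{\delta\tau+\mathbb E(|\xi|^2-\tau)_+\big\}. \tag{12}
$$
Both expressions equal the integral of the decreasing quantile function of $|\xi|^2$ over $(0,\delta)$. The first shows that $\|\cdot\|_{(\delta)}$ is a norm, monotone in $|\xi|$ and bounded by $\|\cdot\|_2$. The second shows that it depends only on the law. It is therefore 1-Lipschitz for $\mathcal W_2$. Direct integration gives $\|\Gamma\|_{(\delta)}^2=g(\delta)$ in the real case and $h(\delta)$ in the complex case.

**Lemma 4.** *Let $\Omega$ be a finite probability space, and let $Z$ be a random element of $L^2(\Omega)$ taking finitely many values. Suppose that $\operatorname{Var}F(Z)\le v^2$ for every convex 1-Lipschitz $F$, where $v>0$. Let $T$ be the norm (12) of a realization of $Z$, computed on $\Omega$. Let $\bar T$ be the same norm computed on the product of $\Omega$ with the underlying probability space. Then*
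$$
\|T-\bar T\|_2\le11v .
$$

*Proof.* We use twice the following consequence of Cauchy–Schwarz:
$$
\mathbb P(\xi=0)\,\mathbb E\xi^2\le\operatorname{Var}\xi . \tag{13}
$$
Put $H_\tau(z)=\delta\tau+\int_\Omega(|z|^2-\tau)_+$, which is convex in $z$ and in $\tau$. Then
$$
T^2=\min_\tau H_\tau(Z),\qquad\bar T^2=\min_\tau\mathbb EH_\tau(Z).
$$
In particular $\mathbb ET\le\bar T$.

For the reverse bound, let $\hat\tau$ minimize $H_\tau(Z)$, and let $\tau_0$ be a median of $\hat\tau$. The function
$$
U(z)=\big\|\max\{|z|,\sqrt{\tau_0}\}\big\|_{(\delta)}
$$
is convex and 1-Lipschitz. By (12), $U(z)^2=\min_{\tau\ge\tau_0}H_\tau(z)$.

On the event $\hat\tau\ge\tau_0$, which has probability at least $1/2$, we have $U(Z)=T$. Since $\operatorname{Var}(U(Z)-T)\le4v^2$, (13) gives $\|U(Z)-T\|_2\le\sqrt8\,v$. Hence $\|U(Z)-\mathbb ET\|_2\le4v$, and
$$
\mathbb P\big(U(Z)>\mathbb ET+8v\big)\le1/4 .
$$

On the event $\hat\tau\le\tau_0$, which also has probability at least $1/2$, convexity in $\tau$ gives $U(Z)^2=H_{\tau_0}(Z)$. So with probability at least $1/4$, $Z$ belongs to the closed convex set
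$$
\mathcal K=\{z:H_{\tau_0}(z)\le(\mathbb ET+8v)^2\}.
$$
The distance to $\mathcal K$ is convex and 1-Lipschitz. By (13), $\mathbb E\operatorname{dist}(Z,\mathcal K)^2\le4v^2$.

Let $Z^\circ$ be the projection of $Z$ onto $\mathcal K$. The triangle inequality on the product space gives
$$
\bar T\le\big(\mathbb EH_{\tau_0}(Z^\circ)\big)^{1/2}+2v\le\mathbb ET+10v .
$$
Together with $\operatorname{Var}T\le v^2$, this proves the lemma. ∎

### C.4 Completion of the proof

In the cosine case, $\|\hat W_D\|_F=\|Z\|_{(N_D/n)}$, computed on $\Omega$. By (6) and Lemma 4, this is within $C\nu$ in $L^2$ of the corresponding norm on the product space. By Lemma 3, the latter is within $C\nu$ of $\sqrt{g(N_D/n)}$. This proves Theorem 3(a).

In the Fourier case, let $Z'=(\sqrt2\operatorname{Re}Z,\sqrt2\operatorname{Im}Z)$, a real array on $\Omega\times\{0,1\}$. The map $Z\mapsto Z'$ is an isometry. By Lemma 3, a random entry of $Z'$ is within $C\nu$ of a standard real normal variable in $\mathcal W_2$.

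If the self-conjugate Fourier coefficients vanish, conjugate symmetry gives
$$
\|\hat W_F^{(2)}\|_F=\|Z\|_{(2N_2/n)},\qquad\|\hat W_F^{(3)}\|_F=\|Z'\|_{(N_3/n)}. \tag{14}
$$
There are at most four such coefficients, each of modulus at most $\nu$ in the unitary normalization. Deleting them moves $W$ by at most $2\nu$ in Frobenius norm. All quantities in (14) are 1-Lipschitz in $W$, so (14) always holds up to $4\nu$. Applying Lemmas 3 and 4 as in the cosine case proves Theorem 1. ∎

## D Proof of Theorem 2

We first compare the limiting curves. We then treat random locations and pass to the limit.

**Lemma 5.** *For every $y\in(0,1]$:*

*(i) On $(0,1]$, the function $m_y(\beta)-\beta$ is positive before a single root $\beta_R(y)>0.8$ and negative after it.*

*(ii) On $(0,1]$, the function $g(\beta/2)-h(2\beta/3)$ is positive before a single root $\beta_F\in(0.835,0.848)$ and negative after it.*

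*(iii) $m_y(\beta)<h(2\beta/3)$ for $0<\beta\le0.85$.*

*Proof.* (i) By (1), $m_y'=1+\omega\cos\phi$. So $m_y$ is strictly concave, with $m_y(0)=0$, $m_y'(0)>1$ and $m_y(1)<m_y(1+y)=1$. This gives the single root. Write
$$
e(\phi)=m_y(\beta)-\beta=\frac2\pi\int_0^\phi\frac{\omega\cos\theta}{1+\omega\cos\theta}\sin^2\theta\,d\theta . \tag{15}
$$
At $\phi=2\pi/3$ this expression is concave in $\omega$. It vanishes at $\omega=0$ and equals $5\sqrt3/(4\pi)-2/3>0$ at $\omega=1$. Hence the root has $\phi>2\pi/3$, and
$$
\beta_R(y)=m_y(\beta_R(y))>\frac23+\frac{\sqrt3}{4\pi}>0.8 .
$$

(ii) Let $d(x)=g(x)-h(4x/3)$ on $(0,1/2]$, so that $d(0+)=0$. With $x=2\bar\Phi(t)$,
$$
d'(x)=t^2+\tfrac43\log\big(\tfrac83\bar\Phi(t)\big).
$$
The function $e^{t^2/2}\bar\Phi(t)=\int_0^\infty e^{-ts}\varphi(s)\,ds$ is log-convex, so $(\log\bar\Phi)''\ge-1$. The right side above is therefore strictly convex in $t$. It is negative at $x=1/2$, where $t<0.675$, and tends to infinity with $t$. Thus $d$ first increases and then decreases. The following values locate its root.

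| $t$ | $x$ | $g(x)$ | $h(4x/3)$ |
|---|---|---|---|
| 0.81 | 0.4179 | 0.8835 | 0.8831 |
| 0.80 | 0.4237 | 0.8872 | 0.8875 |

(iii) The function (15) is largest at $\phi=\pi/2$ and decreases afterwards. Its maximum increases with $\omega$, so
$$
e\le 2/\pi-1/2<0.137 .
$$
For a second bound, insert $u/(1+u)\le u-u^2/2$, valid for $-1<u\le1$, into (15) and maximize over $\omega$:
$$
e(\phi)\le\frac{2\sin^3\phi}{3\pi}\,\omega-\frac{4\phi-\sin4\phi}{32\pi}\,\omega^2\le\frac{32\sin^6\phi}{9\pi(4\phi-\sin4\phi)}.
$$
Evaluate this at $\phi=2\pi/3$ and $\phi=\arccos(-3/5)$, where $m_y<0.8046$ and $m_y<0.858$ respectively. Since $e$ decreases beyond these points,
$$
m_y\ge0.8046\ \Rightarrow\ e<0.064,\qquad m_y\ge0.858\ \Rightarrow\ e<0.036. \tag{16}
$$

The concave function $h(2\beta/3)-\beta$ exceeds $0.2$, $0.138$, $0.068$ and $0.038$ at $\beta=0.2$, $2/3$, $0.8$ and $0.85$, respectively.

Suppose now that $m_y(\beta)\ge h(2\beta/3)$ for some $0<\beta\le0.85$. Since $m_y(\beta)\le2\beta$ and $h(2\beta/3)/\beta$ decreases, we have $\beta>0.2$. The bound $e<0.137$ then forces $\beta>2/3$. Thus $m_y>0.8046$, and (16) forces $\beta>0.8$. Thus $m_y>0.868$, and (16) forces $\beta>0.85$, a contradiction. ∎

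For $y=1$, (1) reads $\beta=2(\phi-\sin\phi)/\pi$. The equation $m_1(\beta)=\beta$ becomes $\phi=\sin\phi\,(2-\cos\phi)$, with root $\phi_*\approx2.1392$. Hence $\beta_R(1)\approx0.8253<\beta_F$. Since $\beta=2r/K$, this gives the stated threshold for square matrices.

Let $\pi_1$ be the probability that $\hat W_F^{(1)}$ keeps a given location. The number of locations lies between $n/2$ and $n/2+2$, so $\pi_1/\beta\to1$. Also $\mathbb E\|\hat W_F^{(1)}\|_F^2=\pi_1\mathbb E\|W\|_F^2$.

**Lemma 6.** *In the setting $W=PMQ$ of Appendix C,*
$$
\mathbb E\big(\|\hat W_F^{(1)}\|_F^2/\pi_1-1\big)^2\le C\nu^4/\pi_1 .
$$

*Proof.* The inclusion indicators are negatively correlated. So the variance of $\|\hat W_F^{(1)}\|_F^2$ given $W$ is at most $\pi_1$ times the sum of the squared location energies. That sum is at most $2n^{-2}\sum_{k,l}|Z_{kl}|^4$. By Lemma 3, (4) and (3), its expectation is at most $C/n+8\nu^4\le C\nu^4$. ∎

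**Limits of the retained energies.** Write $X_1,X_R,X_2,X_3$ for the values of $\|\hat W\|_F^2/n$ under the four methods. The ranking (2) is equivalent to
$$
\mathbb EX_1<\mathbb EX_R<\mathbb EX_2<\mathbb EX_3 .
$$
If any assertion of the theorem failed, it would fail along a sequence of sizes and ranks on which $\beta$ converges. We may therefore assume $\beta\to\beta_\infty$.

Let $\Lambda_q$ be the decreasing quantile function of the spectrum of $W^TW/p$, and let $\Lambda$ be that of the MP law. By (B1), $\Lambda_q(x)\to\Lambda(x)$ in probability for each $x\in(0,1)$. Dominated convergence gives $\mathbb E\int(\Lambda-\Lambda_q)_+\to0$. Since $\mathbb E\int\Lambda_q=\int\Lambda=1$, it follows that
$$
\mathbb E\int_0^1|\Lambda_q-\Lambda|\to0 .
$$
In particular, $\|W\|_F^2/n\to1$ and $\|W\|_{op}^2/n\to0$ in $L^1$.

We have $X_R=\int_0^{r/q}\Lambda_q$ and $r/q\to\beta_\infty/(1+y)$. Under the substitution $x=1+y+2\sqrt y\cos\theta$, the MP law becomes $2\sin^2\theta\,d\theta/(\pi x)$. Comparing with (1) shows that $X_R\to m_y(\beta_\infty)$ in $L^1$.

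**The case $\beta_\infty>0$.** By Theorem 1 and Lemma 6,
$$
(X_1,X_R,X_2,X_3)\to\big(\beta_\infty,\ m_y(\beta_\infty),\ h(2\beta_\infty/3),\ g(\beta_\infty/2)\big)
$$
in probability, and the expectations converge as well. By Lemma 5, the limits are strictly increasing if $\beta_\infty<\beta_*(y)$. If $\beta_*(y)<\beta_\infty\le1$, the first or the last inequality is strictly reversed. This case does not use (B2).

**The case $\beta_\infty=0$.** Put $\ell=\beta\log(1/\beta)$. Since $\beta\ge r/q$, (B2) gives
$$
\mathbb E\|W\|_{op}^2/n\le\mathbb EX_R\le\kappa r/q\le\kappa\beta=o(\ell).
$$
As $\delta\to0$, we have $h(\delta)\sim\delta\log(1/\delta)$ and $g(\delta)\sim2\delta\log(1/\delta)$. Theorem 1 therefore yields
$$
X_R/\ell\to0,\qquad X_2/\ell\to2/3,\qquad X_3/\ell\to1\qquad\text{in }L^1 .
$$
This proves the last two inequalities, in expectation and with probability tending to one.

For the first inequality, $\Lambda(0+)=(1+\sqrt y)^2$, so we can fix $x_0>0$ with $\Lambda(x_0)>1+y$. Eventually $r/q<x_0$, and then
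$$
\frac{X_R}{\beta}\ge\frac{\Lambda_q(x_0)}{1+q/p}\to\frac{\Lambda(x_0)}{1+y}>1\qquad\text{in probability}.
$$
Fatou's lemma gives $\liminf\mathbb EX_R/\beta>1$, whereas $\mathbb EX_1/\beta\to1$.

Finally, $\nu^2=\|W\|_{op}^2/\|W\|_F^2$ is $O(1/q)$ in probability, and $\pi_1\sim\beta\ge1/q$. Lemma 6, applied conditionally on $M$, gives $X_1/\beta\to1$ in probability. Hence $X_1<X_R$ with probability tending to one. ∎

## E Proof of Theorem 3

Part (a) was proved in Appendix C. Put $X_D=\|\hat W_D\|_F^2/K^2$.

For (b), we may again assume $r/K\to x\in[0,1-\epsilon]$. If $x=0$, the argument of Appendix D gives $\mathbb EX_D\sim\ell$ and $\mathbb EX_R=o(\ell)$. If $x>0$, it gives $\mathbb EX_D\to g(x)$ and $\mathbb EX_R\to m_1(2x)$. It remains to show that $g(x)>m_1(2x)$ for $0<x<1$.

These two quantities are the integrals over $(0,x)$ of the decreasing quantile functions of the $\chi_1^2$ law and the square MP law. On $(0,4)$, the logarithm of the ratio of their densities is
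$$
\tfrac12\log(2\pi)-\tfrac u2-\tfrac12\log(4-u).
$$
This function is strictly convex and positive near both endpoints. Both densities integrate to one, so their difference on $(0,\infty)$ has sign pattern $+,-,+$. The distribution functions therefore cross once, and so do the quantile functions, with the $\chi_1^2$ quantile larger in the upper tail.

It follows that $g(x)-m_1(2x)$ first strictly increases and then strictly decreases. It vanishes at $x=0$, and also at $x=1$ because both laws have mean one. Hence it is positive in between.

For (c), the choice of $N_D$ gives $g(N_D/K^2)\sim(1+\epsilon)\kappa r/K$. The normalized error in (a) is at most $C\kappa/K=o(r/K)$. Thus $\mathbb EX_D\sim(1+\epsilon)\kappa r/K$, while $\mathbb EX_R\le\kappa r/K$. ∎

## F Analysis of Sharpness

**The error term.** Prescribe any singular values, and choose $M$ with leading singular vectors $\mathbf 1/\sqrt p$ and $\mathbf 1/\sqrt q$. Permute its rows and columns at random. The zero-frequency coefficient equals $\|W\|_{op}$, so a single selected component retains norm $\|W\|_{op}$. For one component, the main terms in Theorems 1 and 3(a) are at most $C\sqrt{\log p/p}\,\|W\|_{op}$. The error is therefore $(1-o(1))\|W\|_{op}$ as $p\to\infty$, whatever the spectrum.

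**Symmetry on both sides.** Let $U$ be the $K\times K$ orthonormal cosine matrix, and let $W=PU$ with $P$ a uniform signed permutation. This matrix has all row symmetries and $\|W\|_{op}^2=\|W\|_F^2/K$. Its cosine transform is $UWU^T=UP$, whose entries have modulus at most $\sqrt{2/K}$. A fraction $\delta$ of the coefficients thus retains at most a fraction $2\delta$ of the energy, which is less than $g(\delta)$ for small $\delta$. So row symmetry alone does not imply Theorem 3(a).

**The operator norm condition.** Let $p=q=K$ and $r=1$. Take i.i.d. symmetric entries of variance one with $\mathbb P(|W_{11}|>t)\asymp t^{-s}$ for large $t$, where $2<s<4$. Then (B1) holds, and
$$
\mathbb E\|\hat W_R\|_F^2\ge\mathbb E\max_{i,j}W_{ij}^2\gtrsim K^{4/s}.
$$
Given the moduli of the entries, each Fourier coefficient is a Rademacher sum whose squared weights add up to $\|W\|_F^2/K^2$. Hoeffding's inequality and a union bound give $\mathbb E\|\hat W_F^{(2)}\|_F^2\le CK\log K$. The middle inequality of (2) therefore fails for large $K$. Thus (B2) cannot be dropped at small ranks, and in the i.i.d. case no moment of order below four suffices.

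**Small matrices.** Let $W$ be standard Gaussian with $K=4$ and $r=1<K/3$, so that the budget allows $N_2=2$ locations. The location energies are independent: six are $\chi_2^2$ and four are $\chi_1^2$. Merging the latter in pairs can only increase the sum of the two largest. The formula for exponential order statistics then gives
$$
\mathbb E\|\hat W_F^{(2)}\|_F^2\le4\sum_{j=1}^8\frac1j-2=\frac{621}{70}<8.872 .
$$
The singular values of $W$ have the law of those of an upper bidiagonal matrix $B$ with independent entries, diagonal $\chi_4,\chi_3,\chi_2,\chi_1$ and superdiagonal $\chi_3,\chi_2,\chi_1$ (Dumitriu and Edelman, 2002). The tridiagonal matrix $\mathbb EBB^T$ has diagonal $7,5,3,1$ and off-diagonal $8/\pi,\pi/2,2/\pi$. Testing it on the vector $(15,11,3,0)$ gives
$$
\mathbb E\|\hat W_R\|_F^2\ge\frac{2207+2640/\pi+33\pi}{355}>8.876 .
$$
So, with budgets rounded down, (2) requires a lower bound on the size even for Gaussian matrices with $r<K/3$.
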